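# Deliverable Power Consumption for Thermostatically Controlled Loads with Lockouts

Claude

*Autonomous unpublished manuscript*

**Summary.** A load serving entity plans the consumption of thermostatically controlled loads with a convex model. The loads themselves are binary, have comfort ranges, and are locked for a time after each switch. A battery model combined with cycling inequalities gives necessary conditions for a plan to be delivered. We determine how far these conditions are sufficient, for plans known in advance.

Suppose the inequalities are written with planning lockouts at least as long as the true ones. We find exactly those planning lockouts for which every integer-valued aggregate plan can be shared among $N$ loads with no tracking error, and with differences in cumulative ON time bounded independently of $N$ and of the horizon. For a true lockout $\tau$ and a planning lockout $L$, each the same in both modes, the condition is $L\ge3\tau$.

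We then consider a first-order load with Lipschitz ambient temperature, which starts inside its comfort range and can hold either boundary at a duty ratio bounded away from 0 and 1. As $\tau\to0$ with $L/\tau$ fixed, the worst-case uniform distance from a plan to the mean of feasible schedules has order $1$ if $L<\tau$, order $\sqrt\tau$ if $\tau\le L<3\tau$, and order $\tau$ if $L\ge3\tau$. The constants in the upper bounds are explicit but large.

## 1 Introduction

A load serving entity (LSE) that manages thermostatically controlled loads (TCLs) commits to an aggregate consumption a day ahead. Halder et al. [1] seek a commitment of least cost that the population can follow without discomfort. They relax the ON/OFF controls to the interval $[0,1]$, optimize, and convert the result into pulses with a prescribed switching period. The conversion preserves each temperature at the end of each period. It does not preserve the planned power, and its pulses can be arbitrarily short. We ask which convex constraints would guarantee that a plan can be delivered at every instant, by loads that respect both their comfort ranges and their minimum ON and OFF times, or *lockouts*.

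### Related Work

The relaxed problem of [1] is analyzed further by Fontes et al. [2]. Without lockouts, aggregate flexibility is described by battery models [3] and their refinements [4, 5]. Realizability guarantees are known for battery fleets [6], and Tindemans et al. [7] obtain exact tracking in the mean with binary loads.

Sanandaji et al. [8] account for lockouts by time-varying ramp limits. Ziras et al. [9] and Coffman et al. [10] add aggregate inequalities that count the locked loads. Such inequalities come from summing individual constraints, so they are necessary conditions. An alternative is to optimize over a Markov model of the joint distribution of temperature and lockout state [11].

Without comfort constraints, the convex hull of the schedules obeying given lockouts is known [12, 13], also in continuous time [14], and its integer points decompose among identical units [15]. If the plan changes only on a common clock that is slower than the lockouts, the flow rounding behind proportionate-fair scheduling [16] shares it evenly among the loads. Dwell-time rounding [17] keeps the integral of one control close to that of a plan, but does not reproduce the plan at each instant. To our knowledge, it was not known when the battery and cycling conditions together suffice.

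### Contributions of This Paper

We let the LSE write the cycling inequalities with *planning lockouts* that may differ from the true ones. Definition 1 singles out an explicit region of planning lockouts, called *ample*.

In this region, every integer-valued aggregate plan can be shared exactly and evenly, for any number of loads and any horizon (Theorem 1). Outside it, some plans force the ON times of different loads to diverge linearly (Theorem 2). With the true lockouts, leaving a fraction $\eta$ of the loads unlocked in each mode restores exact delivery in the mean, with ON-time deviations $O(\tau/\eta)$ (Theorem 3). These three results use no thermal model.

For a first-order load satisfying the assumptions of Section 2.3, they give the following worst-case errors as the lockouts shrink in fixed ratios (Theorem 4).

| Planning lockouts | When both modes are alike | Error in duty ratio |
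|---|---|---|
| Shorter than the true lockout in some mode | $L<\tau$ | at least $1/3$ |
| At least the true lockouts, but not ample | $\tau\le L<3\tau$ | $\Theta(\sqrt\tau)$ |
| Ample | $L\ge3\tau$ | $\Theta(\tau)$ |

Section 2 gives the model and Section 3 formulates the problem. Section 4 proves Theorems 1–3, and Section 5 proves Theorem 4. Section 6 works out an example, and Section 7 lists what remains open.

### Notation

Functions on the horizon $[0,T)$ are right-continuous, and are extended to $\mathbb R$ as constants on both sides. For $f$ of bounded variation, $V^+(f;I)$ and $V^-(f;I)$ denote the positive and negative parts of the measure $df$ on an interval $I$. We write
$$\|f\|_*:=\sup_{0\le t\le T}\Big|\int_0^tf(s)\,ds\Big|.$$
A *cyclic interval* of $\mathbb Z_m$ is a possibly empty set of consecutive residues.

## 2 Model

### 2.1 Dynamics of an Individual Load

As in [1], the indoor temperature obeys $\dot\theta=-\alpha(\theta-\theta_a(t))-\beta Pu$, where $\alpha,\beta,P>0$ and $u=1$ means ON. The comfort range is $[s_0-\Delta,s_0+\Delta]$. Put
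$$y:=\frac{s_0-\theta}{\beta P},\qquad b(t):=\frac{\alpha(\theta_a(t)-s_0)}{\beta P},\qquad D:=\frac{\Delta}{\beta P}.$$
The dynamics and the comfort constraint become
$$\dot y=-\alpha y+u-b(t),\qquad y(0)=y_0,\qquad |y|\le D. \tag{1}$$
We write $y_u$ for the solution under any input $u$. If $F(t)=\int_0^t(u-v)$, then $y_u(t)-y_v(t)=F(t)-\alpha\int_0^te^{-\alpha(t-s)}F(s)\,ds$. Hence
$$\sup_t|y_u-y_v|\le2\|u-v\|_*. \tag{2}$$

### 2.2 Lockouts

A *schedule* is a $\{0,1\}$-valued step function, and a *run* is a maximal interval on which it is constant. For a pair $\mathbf L=(L_1,L_0)$ of positive numbers, $\mathcal S(\mathbf L)$ is the set of schedules whose runs in mode $\sigma$ have length at least $L_\sigma$. The first and last runs are infinite by our extension convention. Thus the initial mode is free and the load starts unlocked.

The true lockouts are $\boldsymbol\tau=(\tau_1,\tau_0)$, both positive, and $\tau:=\max(\tau_1,\tau_0)$. Pairs are compared componentwise.

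The number of switches of a schedule in $\mathcal S(\boldsymbol\tau)$ is bounded, and this set is compact in $L^1(0,T)$. The means $\mathbb Eu$ of random schedules in a closed subset of it therefore form the closed convex hull of that subset. Means are right-continuous, so equality almost everywhere implies equality everywhere.

### 2.3 Assumptions

The following are used only in Theorem 4.

- The baseline $b$ is Lipschitz on $[0,\infty)$.
- For some $\gamma>0$, we have $\gamma+\alpha D\le b(t)\le1-\gamma-\alpha D$. That is, holding either comfort boundary takes a duty ratio in $[\gamma,1-\gamma]$.
- The initial temperature is interior: $D_0:=D-|y_0|>0$.

## 3 Problem Formulation

### 3.1 The Planning Model and Its Error

A *plan* is a function $v:[0,T)\to[0,1]$ of bounded variation. It is *deliverable* if there is a random schedule $u\in\mathcal S(\boldsymbol\tau)$ with $|y_u|\le D$ almost surely and $\mathbb Eu(t)=v(t)$ for all $t$. The LSE imposes two convex constraints on its plans.

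**C1.** (Battery constraint) $|y_v(t)|\le D$ for all $t$.

**C2.** (Cycling inequalities with planning lockouts $\mathbf L$) For all $t$,
$$V^+(v;(t-L_1,t])\le v(t),\qquad V^-(v;(t-L_0,t])\le1-v(t). \tag{3}$$

Let $\mathcal C(\mathbf L)$ be the set of plans satisfying C2. It contains $\mathcal S(\mathbf L)$, because a load switched ON during $(t-L_1,t]$ is still ON at $t$, and likewise for OFF. Since $V^\pm(\mathbb Eu;I)\le\mathbb EV^\pm(u;I)$, every deliverable plan satisfies C1 and C2 with $\mathbf L=\boldsymbol\tau$. We measure the failure of the converse by
$$\mathcal E(\mathbf L,\boldsymbol\tau):=\sup_{T>0}\ \ \sup_{v\text{ satisfying C1, C2}}\ \ \inf_{w\text{ deliverable}}\ \ \sup_t|v(t)-w(t)|.$$

### 3.2 Feasibility without Comfort Constraints

We use the following first-in-first-out form of the known decomposition [13–15].

**Lemma 1.** *Let $v\in\mathcal C(\mathbf L)$. Put $A(t):=v(0)+V^+(v;(0,t])$ and $B(t):=V^-(v;(0,t])$. For $\xi\in[0,1)$, define the* lane
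$$p_\xi(t):=\lfloor A(t)+\xi\rfloor-\lfloor B(t)+\xi\rfloor .$$
*Every lane obeys the lockouts $\mathbf L$, and $\int_0^1p_\xi\,d\xi=v$. For each $N$ and $t$, the set $\{i\in\mathbb Z_N:p_{i/N}(t)=1\}$ is a cyclic interval whose size differs from $Nv(t)$ by less than 1.*

*Proof.* Since $A-B=v$, the inequalities (3) read $B(t)\le A(t-L_1)$ and $A(t)\le1+B(t-L_0)$. For $k\ge1$, let $t_k^+$ and $t_k^-$ be the first times, possibly infinite, at which $A+\xi\ge k$ and $B+\xi\ge k$, respectively. The lane is ON exactly on the intervals $[t_k^+,t_k^-)$. The two inequalities give $t_k^-\ge t_k^++L_1$ and $t_{k+1}^+\ge t_k^-+L_0$.

Finally, $p_\xi(t)=1$ exactly when $\xi\in[-A(t),-B(t))$ modulo 1. This is a half-open arc of length $v(t)$, which gives the remaining claims. ∎

### 3.3 Difficulty in Combining the Two Constraints

Different lanes can have different long-run duty ratios. A load that stays in one lane may then leave its comfort range although the mean temperature is nearly constant. By (2), it is enough to keep $\|u-v\|_*$ small for every load. This requires loads to trade lanes, and a trade must neither violate a lockout nor alter the aggregate. There need not be any instant at which all loads can trade together.

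## 4 Solution of the Sharing Problem

### 4.1 Solution with Lengthened Lockouts

**Definition 1.** The pair $\mathbf L=(L_1,L_0)$ is *ample* if it is at least one of
$$(\tau_1,\ 2\tau_0+2\tau_1),\qquad(2\tau_1,\ 2\tau_0+\tau_1),\qquad(2\tau_1+\tau_0,\ 2\tau_0),\qquad(2\tau_1+2\tau_0,\ \tau_0).$$

If $\tau_1=\tau_0=\tau$ and $L_1=L_0=L$, this means $L\ge3\tau$. We will see that ampleness lets any two lanes trade loads frequently. The next theorem shows that such pairwise trades are enough to balance a population of any size.

**Theorem 1.** *Let $\mathbf L$ be ample, $v\in\mathcal C(\mathbf L)$, $N\ge1$ and $K:=1216$.*

1. *If $Nv$ is integer-valued, there are $u_1,\dots,u_N\in\mathcal S(\boldsymbol\tau)$ with $\sum_iu_i(t)=Nv(t)$ for all $t$, and $\|u_i-v\|_*\le K\tau$ for all $i$.*
2. *Without integrality, the same holds with $|\sum_iu_i(t)-Nv(t)|<2$ in place of equality.*
3. *There is a random $u\in\mathcal S(\boldsymbol\tau)$ with $\mathbb Eu=v$ and $\|u-v\|_*\le K\tau$ almost surely.*

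*Proof.* We halve the population repeatedly, a standard device in discrepancy theory [18]. The main work is to do so within the lockouts.

**Step 1: Changing lanes.** Call a time $s$ *safe* for two lanes if either

- (a) both are in the same mode $\sigma$ throughout $[s-\tau_\sigma/2,\ s+\tau_\sigma/2)$, or
- (b) they are in different modes at $s$, and each keeps its mode $\sigma$ throughout $[s-\tau_\sigma,\ s+\tau_\sigma)$.

Suppose a load changes lanes only at times that are safe for the two lanes concerned, and that these times are at least $\tau$ apart. We claim that it obeys the lockouts $\boldsymbol\tau$.

Consider a bounded run $[t,t')$ of the load in mode $\sigma$. If $[t,t']$ contains no change, the run is a run of a lane, and has length at least $L_\sigma\ge\tau_\sigma$. If it contains two changes, its length is at least $\tau$. A single change in the interior is of type (a), and a single change at an endpoint is of type (b). In both cases the length is at least $\tau_\sigma$.

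**Step 2: Any two lanes have a safe time within $4\tau$ of any time $t$.** By the symmetry between ON and OFF, we may assume that $\mathbf L$ is at least the first or the second pair of Definition 1. Let $\lambda$ be the second entry of that pair.

If both lanes are ON throughout $[t-\tau_1/2,t+\tau_1/2)$, then $t$ is safe. Otherwise one lane is OFF on some $[x,x+\lambda)$ that meets this interval. Let $I:=[x+\tau_0,x+\lambda-\tau_0)$, which has length at least $\tau_1$. There are two possibilities.

- The other lane is OFF somewhere in $I$. Then both lanes are OFF on a subinterval of $[x,x+\lambda)$ of length $\tau_0$, and its midpoint is safe.
- The interval $I$ lies in an ON run of the other lane. This run has length at least $2\tau_1$, because either $I$ has length $2\tau_1$ or $L_1\ge2\tau_1$. Since $I$ has length at least $\tau_1$, its closure contains a point at distance at least $\tau_1$ from both ends of the run. That point is safe of type (b).

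In both cases the safe time lies in $[x+\tau_0/2,\ x+\lambda-\tau_0/2]$. Its distance from $t$ is at most $\lambda+\tau_1/2-\tau_0/2\le4\tau$.

**Step 3: Windows and groups.** The *windows* are the intervals $[9k\tau,(9k+8)\tau]$, $k\ge1$. In each window, fix one safe time for each unordered pair of lanes. Times in different windows are at least $\tau$ apart.

For $i\ge1$, split the class $k\equiv2^{i-1}\pmod{2^i}$ into its two classes modulo $2^{i+1}$, and assign them to *levels* $2i-1$ and $2i$. Different levels then have different windows. Level $j$ owns every $q_j$-th window, where $q_j:=2^{\lceil j/2\rceil+1}$.

An *itinerary* specifies a lane at each time. A *group* of size $m$ is a list of itineraries indexed by $\mathbb Z_m$ with two properties.

- (G1) Each itinerary changes lanes only at the fixed safe times, at most once per window, and only in windows of levels greater than $\lceil\log_2m\rceil$.
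- (G2) At every time, the indices of the itineraries that are ON form a cyclic interval.

By Lemma 1, the $N$ lanes $p_{i/N}$ form a group.

**Step 4: Splitting a group.** Take a group of size $m\ge2$, with ON/OFF functions $z_i$, $i\in\mathbb Z_m$. Put $j:=\lceil\log_2m\rceil$ and $a:=\lfloor m/2\rfloor$. Place one token on each index. In *state* $r\in\mathbb Z_m$, the tokens at $r+1,r+3,\dots,r+2a-1$ are red and the others are blue.

We pass from any state $r$ to any state $r'$ by disjoint exchanges of adjacent tokens of opposite colors, as follows.

- Let $m$ be even. If $r-r'$ is even, do nothing. Otherwise exchange $(0,1),(2,3),\dots,(m-2,m-1)$.
- Let $m$ be odd, and write $r'=r+2k$ in $\mathbb Z_m$ with $|k|\le a$. If $k\ge0$, exchange the $k$ pairs $(r,r+1),\dots,(r+2k-2,r+2k-1)$. If $k<0$, use the exchanges of the move from $r'$ to $r$.

One move is made in each window of level $j$. By (G1), the itineraries of the group do not change lanes in that window. Each exchange takes place at the safe time of the two lanes involved.

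A token follows the itinerary of the index on which it sits. The tokens of each color then satisfy (G1), since each color has at most $2^{j-1}$ tokens. They also satisfy (G2), since tokens of the same color never pass one another. We thus obtain two groups, of sizes $a$ and $m-a$, whose ON counts add up to that of the original group.

Let $\chi_i(t)$ indicate that index $i$ holds a red token. The excess power of the red group is
$$g(t):=\sum_{i\in\mathbb Z_m}\Big(\chi_i(t)-\frac am\Big)z_i(t).$$
At every time, even during a move, $\mathbb Z_m$ can be divided into $a$ adjacent pairs holding one red token each, together with one unpaired blue token if $m$ is odd. A cyclic interval of $k$ indices that avoids the unpaired token cuts at most two pairs, so its red count is within 1 of $k/2$. Moreover $|k/2-ka/m|\le1/2$, and this difference vanishes for even $m$. If the interval contains the unpaired token, pass to its complement. By (G2),
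$$|g|\le3/2,\qquad\text{and}\qquad|g|\le1\ \text{ if $m$ is even}. \tag{4}$$

**Step 5: Choosing the moves.** Let $t_0<\dots<t_n$ be the starting times of the first windows of level $j$, with $t_n\ge T$. Put $\rho:=\frac32\cdot9q_j\tau$. Let $c_k(r,r')$ be the integral of $g$ over $[t_{k-1},t_k)$ when the move in that stage goes from $r$ to $r'$. By (4), $|c_k|\le\rho$.

The moves $r\to r'$ and $r'\to r$ use the same exchanges at the same times. At each time and index, their red indicators therefore add up to the sum of the red indicators of the states $r$ and $r'$. Each index is red in exactly $a$ of the $m$ states. It follows that
$$\sum_{r,r'}c_k(r,r')=0. \tag{5}$$

Let $(r_k^+)_{k=0}^n$ and $(r_k^-)_{k=0}^n$ be state sequences that maximize and minimize $\sum_kc_k(r_{k-1},r_k)$, respectively. Over any block of consecutive stages, the sum along $r^+$ is at least $-2\rho$. To see this, replace the interior states of the block by independent uniform ones. By (5), all terms except the first and last then have mean zero, while by maximality no replacement increases the sum. Likewise, the sum along $r^-$ over any block is at most $2\rho$.

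Start in state 0 and set $X(t):=\int_0^tg$, so that $|X(t_0)|\le\rho$. In stage $k$, move to $r_k^+$ if $X(t_{k-1})\le0$, and to $r_k^-$ otherwise.

Consider a maximal string of consecutive positive values $X(t_k)$. Its first value is at most $\rho$, and the next stage adds at most $\rho$. The later stages follow $r^-$, so any initial block of them adds at most $2\rho$. Strings of nonpositive values are treated in the same way. Hence $|X(t_k)|\le4\rho$ for all $k$. Every time is within half a stage of $0$ or of some $t_k$, so
$$\sup_{t\le T}|X(t)|\le\tfrac92\rho=\tfrac{243}4q_j\tau. \tag{6}$$

**Step 6: Summing over levels.** Starting from the $N$ lanes, split until every group is a single itinerary. By Step 1, this gives schedules $u_1,\dots,u_N\in\mathcal S(\boldsymbol\tau)$. Their average $\bar u$ is the average of the $N$ lanes.

At a split of level $j$, the average of either new group differs from that of its parent by at most $\sup|X|/a$ in the norm $\|\cdot\|_*$. Here $a\ge\max(1,2^{j-2})$. The levels strictly decrease along the splits leading to any one itinerary, so (6) gives
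$$\|u_i-\bar u\|_*\le\frac{243}4\,\tau\sum_{j\ge1}\frac{q_j}{\max(1,2^{j-2})}=\frac{243}4\cdot20\,\tau=1215\,\tau .$$
If $Nv$ is integer-valued, then $\bar u=v$ by Lemma 1. This proves part 1.

For the other parts, start from $N'=2^kN$ lanes, with $k$ so large that $T/N'\le\tau$. Then $|\bar u-v|<1/N'$, so all the resulting schedules satisfy $\|u_i-v\|_*\le K\tau$.

The first $k$ splits are of groups of even size. By (4), each turns an error $e$ in the ON count into one of at most $e/2+1$. The initial error is below 1, so any of the resulting groups of size $N$ has error below 2. This proves part 2.

As $k\to\infty$, $\bar u$ tends to $v$. Part 3 now follows from the compactness noted in Section 2.2. ∎

### 4.2 Plans That Cannot Be Shared Evenly

Suppose that $\mathbf L\ge\boldsymbol\tau$ is not ample. After interchanging ON and OFF if necessary, one of the following holds:

- (I) $L_1<2\tau_1$ and $L_0<2\tau_0+2\tau_1$;
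- (II) $L_1<2\tau_1+\tau_0$ and $L_0<2\tau_0+\tau_1$.

Indeed, $L_1<2\tau_1$ forces (I), $L_0<2\tau_0$ forces its mirror image, and in the remaining case (II) holds.

We define two schedules $p_1,p_2$ by repeating the following period $n$ times. Afterwards both stay OFF, up to a horizon $T$ that lies beyond the last period. Take $\sigma=0$ in case (I) and $\sigma=1$ in case (II).

| Phase | flat | split | flat | split |
|---|---|---|---|---|
| Length | $f_0$ | $\phi_1$ | $f_\sigma$ | $\phi_2$ |
| $p_1$ | 0 | 1 | $\sigma$ | 0 |
| $p_2$ | 0 | 0 | $\sigma$ | 1 |

The lengths are positive and satisfy $f_0<\tau_0$, $f_1<\tau_1$, and
$$\phi_1<\phi_2<2\tau_1\ \text{ in case (I)},\qquad\phi_1<\phi_2<\tau_0+\tau_1\ \text{ in case (II)}.$$
We take them close enough to their upper bounds that $p_1,p_2\in\mathcal S(\mathbf L)$. Conditions (I) and (II) are exactly what makes this possible. The period is shorter than $6\tau$, and the plan $v:=(p_1+p_2)/2$ lies in $\mathcal C(\mathbf L)$.

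The next theorem says that this plan has only one decomposition, and that the decomposition is stable under small tracking errors.

**Theorem 2.** *For this plan $v$, let $u\in\mathcal S(\boldsymbol\tau)$ be random, with $\sup_t|\mathbb Eu-v|\le\eta$. For each $j\in\{1,2\}$, with probability at least $\frac12-64n\eta$, the schedule $u$ equals $p_j$ from the start of the first split phase to the end of the last.*

*In particular, if $N$ is even and $u_1,\dots,u_N\in\mathcal S(\boldsymbol\tau)$ sum to $Nv$, then $\|u_i-v\|_*\ge n(\phi_2-\phi_1)/2$ for every $i$.*

*Proof.* **Step 1: One split phase.** For a split phase $[x,x')$, let $\Omega$ be the event that $u(x^-)=v(x^-)$ and $u(x')=v(x')$. Both of these values of $v$ are 0 or 1, so $\mathbb P(\Omega^c)\le2\eta$.

In case (I), on $\Omega$, any ON run meeting the phase lies inside it and is longer than half of it. There is thus at most one such run, and it contains the midpoint. Let $z$ be the value of $u$ at the midpoint.

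In case (II), on $\Omega$, there is an odd number of switches in $[x,x']$. Three switches would span at least $\tau_0+\tau_1$, so there is exactly one. Let $z:=u(x'^-)$ if $v(x')=1$, and $z:=u(x)$ otherwise.

In both cases, $Z:=2z-u(x)-u(x'^-)$ is a nonnegative integer on $\Omega$, and it vanishes there only if $u$ is constant on the phase. Since $\mathbb EZ\le4\eta$ and $Z\ge-2$, we have $\mathbb E[Z\mathbf 1_\Omega]\le8\eta$.

Say that $u$ *follows* $p_j$ in this phase if $\Omega$ holds and $u=p_j$ on the phase. The probability that $u$ follows neither schedule is at most $10\eta$. Since $|\mathbb Eu(x)-\frac12|\le\eta$, the probability that it follows a given one lies in $[\frac12-11\eta,\ \frac12+\eta]$.

**Step 2: Two consecutive split phases.** One schedule, say $p$, switches at the start of the flat phase between them. The other, $p'$, switches at its end. The flat phase is shorter than the lockout of its mode, so $u$ cannot follow $p$ and then $p'$.

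Thus $u$ follows $p$ in both phases with probability at least $\frac12-21\eta$. Consequently, it follows $p'$ and then $p$ with probability at most $22\eta$. For either schedule, the probability that $u$ follows it in the first phase but not in the second is therefore at most $32\eta$.

If $u$ follows the same schedule in both phases, it switches at one end of the flat phase. The lockout then makes it agree with that schedule throughout the flat phase.

**Step 3: All phases.** A union bound over the $2n$ split phases gives probability at least $\frac12-11\eta-32\eta(2n-1)\ge\frac12-64n\eta$.

For the last assertion, choose $u$ uniformly among $u_1,\dots,u_N$ and take $\eta=0$. Every $u_i$ then equals $p_1$ or $p_2$, and $\int_0^T(p_2-v)=-\int_0^T(p_1-v)=n(\phi_2-\phi_1)/2$. ∎

**Remark 1 (The exact threshold).** Among the pairs $\mathbf L\ge\boldsymbol\tau$, Theorems 1 and 2 show that ampleness is necessary and sufficient for every integer-valued aggregate plan to be shared exactly, with a deviation bound independent of the horizon. For $\mathbf L=c\,\boldsymbol\tau$ the condition is
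$$c\ \ge\ 2+\frac{\min(\tau_0,\tau_1)}{\max(\tau_0,\tau_1)}.$$

### 4.3 Solution with an Unlocked Reserve

Instead of lengthening the lockouts, the LSE may leave some loads unlocked. We say that a plan has *reserve* $\eta>0$ if (3) holds for $\mathbf L=\boldsymbol\tau$ with both right-hand sides reduced by $\eta$. This forces $\eta\le1/2$.

**Theorem 3.** *If $v$ has reserve $\eta$, there is a random $u\in\mathcal S(\boldsymbol\tau)$ with $\mathbb Eu=v$ and $\|u-v\|_*\le22\tau/\eta$ almost surely.*

*Proof.* Let $\mathcal K$ be the closed convex set of means of random schedules in $\mathcal S(\boldsymbol\tau)$ that satisfy $\|u-v\|_*\le22\tau/\eta$. Let
$$\mathcal X:=\{w\in\mathcal C(\boldsymbol\tau):\|w-v\|_*\le3\tau\}.$$
We first deliver each $w\in\mathcal X$ approximately, and then remove the error by convexity. Put $M:=\lceil12/\eta\rceil$ and $H:=M\tau$.

**Step 1: Reassigning lanes at staggered times.** Choose a residue modulo $M$ uniformly at random. Cut $[0,T)$ at the times $i\tau\in(0,T)$ with $i$ in that residue class. This gives blocks of length at most $H$.

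Given the residue, let $\tilde u$ equal a lane $p_{\xi_k}$ of $w$ on the $k$-th block, where each $\xi_k$ is uniform on $[0,1)$. Then $\mathbb E\tilde u=w$, however the $\xi_k$ are coupled. The integral $Z_k$ of $p_{\xi_k}-w$ over the block has mean zero and takes its values in an interval of length $H$.

Couple $Z_k$ with $Z_1+\dots+Z_{k-1}$ in opposite order, as in [19], and then draw $\xi_k$ from its conditional law given $Z_k$. The oscillation of a sum of two oppositely ordered variables is at most the larger of their oscillations. Every partial sum thus has oscillation at most $H$ and mean zero. Since each time is within $H/2$ of the end of a block, $\|\tilde u-w\|_*\le3H/2$.

**Step 2: Restoring the lockouts.** Treat the cuts from left to right. At a cut $s$, choose a mode $\sigma$ and overwrite $[s-\tau/2,s+\tau/2)$ with it. If an adjacent run of the opposite mode has become shorter than its lockout, overwrite that run too. Call the resulting schedule $u$.

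The closure of the overwritten interval lies in $(s-3\tau/2,s+3\tau/2)$. Since $M\ge24$, different repairs do not interfere. Every run of $u$ contains an overwritten interval of length at least $\tau$, or is a shortened run that still meets its lockout, or is a complete run of a lane. Hence $u\in\mathcal S(\boldsymbol\tau)$.

Choose $\sigma=1$ if the earlier repairs have added a nonpositive total ON time, and $\sigma=0$ otherwise. Then $\|u-\tilde u\|_*\le3\tau$, and
$$\|u-v\|_*\le3\tau+\tfrac32H+3\tau\le\frac{18\tau}\eta+\frac{15}2\tau\le\frac{22\tau}\eta .$$
Therefore $\mathbb Eu\in\mathcal K$.

**Step 3: The reserve absorbs the error.** Let $e:=\mathbb E(u-\tilde u)=\mathbb Eu-w$. We claim that $v-e\in\mathcal X$. Step 2 gives $\|e\|_*\le3\tau$, so it remains to check (3).

Fix $t$ and put $I:=(t-\tau_1,t]$, which contains at most one cut. Up to and including that cut, $\tilde u$ switches ON at most once in $I$. After the cut, or throughout $I$ if there is none, it switches ON at most $\tilde u(t)$ times. Also, $u$ switches OFF at most once in $I$. Hence
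$$V^+(\tilde u-u;I)+(u-\tilde u)(t)\le\big[V^+(\tilde u;I)-\tilde u(t)\big]+\big[V^-(u;I)+u(t)\big]\le3 .$$
The left side vanishes unless there is a cut in $(t-5\tau/2,\ t+3\tau/2)$. This event has probability at most $4/M$. Taking expectations gives $V^+(-e;I)+e(t)\le12/M\le\eta$, and so
$$V^+(v-e;I)\le v(t)-\eta+V^+(-e;I)\le(v-e)(t).$$
The second inequality in (3) follows by interchanging ON and OFF. The two inequalities also imply $0\le v-e\le1$, which proves the claim.

**Step 4: Cancellation.** Since $w+v=\mathbb Eu+(v-e)$, we have shown that $\mathcal X+v\subset\mathcal K+\mathcal X$. We conclude by Rådström's cancellation principle [20]. For any $\pi\in L^\infty$,
$$\sup_{w\in\mathcal X}\int\pi w+\int\pi v\ \le\ \sup_{k\in\mathcal K}\int\pi k+\sup_{w\in\mathcal X}\int\pi w .$$
The supremum over $\mathcal X$ is finite, so it cancels. No linear functional separates $v$ from the closed convex set $\mathcal K$, and hence $v\in\mathcal K$. ∎

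## 5 Implementable Plans with a Specified Comfort Range

We now reinstate the comfort constraint. The next theorem gives the order of the model error for every choice of planning lockouts. Whenever that error tends to zero, it suffices to shrink the plan toward the baseline.

**Theorem 4.** *Fix a load satisfying the assumptions of Section 2.3, and fix the ratios $\tau_1:\tau_0:L_1:L_0$. There are constants $c,C>0$, depending only on these data, such that the following hold for all sufficiently small $\tau$.*

1. *If $L_1<\tau_1$ or $L_0<\tau_0$, then $\mathcal E(\mathbf L,\boldsymbol\tau)\ge1/3$.*
2. *If $\mathbf L\ge\boldsymbol\tau$ is not ample, then $c\sqrt\tau\le\mathcal E(\mathbf L,\boldsymbol\tau)\le C\sqrt\tau$.*
3. *If $\mathbf L$ is ample, then $c\tau\le\mathcal E(\mathbf L,\boldsymbol\tau)\le C\tau$.*

*Moreover, for every horizon and every $v$ satisfying C1 and C2, the plan $(1-\eta)v+\eta b$ is deliverable, where*
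$$\eta=\sqrt{\frac{88\,\tau}{\gamma D_0}}\ \text{ in case 2},\qquad\eta=\frac{2K\tau}{D_0}\ \text{ in case 3}.$$

*Proof.* **Step 1: Upper bounds.** Let $w:=(1-\eta)v+\eta b$, so that $|w-v|\le\eta$. Since $y_b(t)=y_0e^{-\alpha t}$, we have $|y_w|\le D-\eta D_0$. For small $\tau$, the Lipschitz function $b$ lies in $\mathcal C(\mathbf L)$ and has reserve $\gamma/2$.

In case 2, $v\in\mathcal C(\boldsymbol\tau)$, so $w$ has reserve $\eta\gamma/2$. Theorem 3 and (2) give a random schedule with mean $w$ and $|y_u-y_w|\le88\tau/(\eta\gamma)=\eta D_0$.

In case 3, $w\in\mathcal C(\mathbf L)$. Part 3 of Theorem 1 and (2) give a random schedule with mean $w$ and $|y_u-y_w|\le2K\tau=\eta D_0$. In both cases $|y_u|\le D$.

In the remaining steps, $w=\mathbb Eu$ is an arbitrary deliverable plan and $\eta:=\sup_t|w-v|$. We use the bounds $|y_v(t)|\le|y_0|+t$ and $|y_w(t)-y_v(t)|\le\eta t$. The assumptions are invariant under $(u,b,y)\mapsto(1-u,1-b,-y)$, so ON and OFF may be interchanged.

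**Step 2: Lower bound in case 1.** Suppose that $L_1<\tau_1$. Take $T=3\tau$, and let $v$ be the indicator of $[\tau,\tau+L_1)$. For small $\tau$ it satisfies C1 and C2. Every $u\in\mathcal S(\boldsymbol\tau)$ obeys $u(\tau)\le u(\tau^-)+u(\tau+L_1)$. Taking expectations gives $1-\eta\le2\eta$.

**Step 3: Lower bound in case 2.** Use the plan of Section 4.2, with phase lengths proportional to $\tau$ and with $n:=\lfloor\sqrt{D/\tau}\rfloor$. Its $n$ periods last less than $6\sqrt{D\tau}$, which is below $D_0$ for small $\tau$. So $|y_v|<D$ during these periods.

Afterwards $v=0$ and $\dot y_v\le-\gamma$. Let $T$ be the time at which $y_v$ reaches $-D$. Then C1 and C2 hold, and $T\le T_0:=D_0+2D/\gamma$.

If $\eta>1/(256n)$, the bound is proved. Otherwise Theorem 2 shows that, with probability at least $1/4$, we have $u\ge p_2$ on the whole horizon. In each period, $p_2-v$ equals $-\frac12$ for a time $\phi_1$, and later $+\frac12$ for a time $\phi_2$. On this event, therefore,
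$$y_u(T)+D\ \ge\ \int_0^Te^{-\alpha(T-t)}(p_2-v)\,dt\ \ge\ \tfrac12e^{-\alpha T_0}\,n(\phi_2-\phi_1).$$
On the other hand, $y_u(T)+D$ is nonnegative almost surely, and its mean is $y_w(T)-y_v(T)\le\eta T_0$. Hence
$$\eta\ \ge\ \frac{e^{-\alpha T_0}\,n(\phi_2-\phi_1)}{8T_0},$$
which is of order $\sqrt\tau$.

**Step 4: Lower bound in case 3.** Independently of $\tau$, fix $t_1<T$ and a smooth function $y^*$ with values in $[-D,D]$, such that $y^*(0)=y_0$, $|\dot y^*|\le\gamma/2$, and $y^*=-D$ on $[t_1,T]$. The plan $v:=\dot y^*+\alpha y^*+b$ is Lipschitz with values in $[\gamma/2,1-\gamma/2]$. It satisfies C1, and it satisfies C2 for small $\tau$.

On each run of $u$, the function $y_u+D$ is nonnegative and monotone, with speed at least $\gamma$. Its integral over a piece of a run of length $\ell$ is thus at least $\gamma\ell^2/2$. The runs cut $[t_1,T]$ into pieces, and all but the first and last have length at least $\min(\tau_0,\tau_1)$. Hence
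$$\tfrac12\gamma\min(\tau_0,\tau_1)\,(T-t_1-2\tau)\ \le\ \mathbb E\int_{t_1}^T(y_u+D)\,dt\ \le\ \eta T(T-t_1).$$
This gives $\eta\ge c\tau$. ∎

**Remark 2 (Use in day-ahead planning).** The inequalities (3) are linear in the cumulative variables $A$ and $B$ of Lemma 1. Suppose the LSE adds them for each load to the relaxed program of [1], with ample planning lockouts, and tightens each bound $D$ by $2K\tau$. The program remains linear, and every feasible point is deliverable.

The loads may all be different. If $N$ loads of equal rating draw their schedules independently, all comfort and lockout constraints hold almost surely. At each time, the ON count has exactly the planned mean, and its standard deviation is at most $\sqrt N/2$. If the loads share one plan and its aggregate is integer-valued, Theorem 1 delivers the planned power, cost and energy budget exactly.

**Remark 3 (Other thermal models).** Integration by parts gives (2), with a different constant, for any linear time-invariant building model whose impulse response has bounded variation on $[0,\infty)$. Theorems 1 and 3 therefore give horizon-independent comfort margins for those models too.

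## 6 Numerical Example

The obstruction of Theorem 2 occurs at ordinary parameter values. Take
$$1/\alpha=20\text{ h},\qquad\beta P=1.4\ ^\circ\text{C/h},\qquad\theta(0)=s_0=20^\circ\text{C},\qquad\theta_a=34^\circ\text{C},\qquad\Delta=1^\circ\text{C},$$
so that $b=1/2$. Let both lockouts be 5 minutes, and let $N$ be even.

The plan equals $0,\frac12,1,\frac12$ for $4,6,4,9$ minutes, respectively. This period is repeated 63 times and followed by 4 minutes at zero, for a horizon of just over one day. It is case (II) of Section 4.2.

The runs of $p_1$ and $p_2$ last 10 or 13 minutes, so the plan satisfies the cycling inequalities even with doubled lockouts. The integral of $v-b$ stays between $-2$ and $0$ minutes. The planned temperature is thus always within $0.05^\circ$C of the setpoint.

By Theorem 2, exact tracking forces half of the loads to run at duty ratio $10/23$ and the other half at $13/23$. After 24 hours, these duty ratios shift the temperatures by
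$$\pm\,28\cdot\tfrac3{46}\,(1-e^{-1.2})\approx\pm1.28^\circ\text{C}.$$
The ripple around these values is at most $\beta P$ times $130/23$ minutes, which is below $0.14^\circ$C. Under any controller that tracks this plan exactly within the lockouts, every load is therefore outside its comfort range at the end of the day.

## 7 Concluding Remarks

The battery constraint and the cycling inequalities are not together sufficient for delivery. Under the assumptions of Section 2.3, their worst-case error with the true lockouts has order $\sqrt\tau$. It drops to order $\tau$ exactly when the planning lockouts are ample, which for equal lockouts means at least tripled.

The thresholds and exponents are sharp, but the constants are not. At the parameters of Section 6, the margins required by Theorems 1 and 3 exceed the comfort range, so these theorems do not yet give practical design margins. The constructions also use the whole plan in advance. The best constants, and the least preview needed in real time, remain open.
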